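# Model Reductions at Fixed Temperature: Exact Planar Representations of Optimal Size

Claude

*Autonomous unpublished manuscript*

Eaton and Ghahramani showed that every strictly positive discrete factor graph is a marginal of a planar binary pairwise model. Their construction has quadratic size, but its interaction strengths grow with the input. We remove this growth while keeping the size quadratic. A positive model on $n$ variables with bounded factor sizes, degrees, and log-potentials is exactly a marginal of a planar Ising model with $O(n^2)$ spins whose degrees, couplings, and fields are bounded independently of $n$. Quadratic size is necessary, even if arbitrary potentials and a small constant error are allowed. For binary variables we also classify the factor supports that permit a reduction, and find that planar binary pairwise models are strictly less expressive than general ones.

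## 1 Introduction

A reduction between classes of graphical models lets a method designed for one class serve another. The shape of the output graph is only part of what matters. Guarantees for inference algorithms often depend on degrees and interaction strengths, and a physical sampler offers a fixed range of couplings. Can a model be made planar without making its interactions stronger and stronger?

Eaton and Ghahramani (2013) proved that planar binary pairwise factor graphs are *positive universal*: they represent every strictly positive model exactly, with quadratic size when the factors have bounded size. They also showed that some models with zeros have no binary pairwise representation, and they asked about representations that minimize the number or magnitude of the parameters.

The obstacle to bounding magnitudes is attenuation. A positive crossover gadget loses some of the correlation passing through it. If an edge is crossed $r$ times and the crossings are replaced one by one, the gadgets need strengths of order $\log r$. Thickening the edges repairs this, but increases the size.

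We show that neither cost is necessary. Positive universality holds exactly, with $O(n^2)$ spins, and with the degree and total interaction strength at each spin increased by at most a constant factor. We prove a matching lower bound on size. For binary variables, we then determine which kinds of zeros can be added to the positive models, with and without planarity.

Section 2 reviews earlier work and fixes notation. Sections 3.1 to 3.6 lead to the main result, theorem 13. The lower bound is in section 3.7, and zeros are treated in section 3.8. Section 3.9 collects the results.

## 2 Fundamentals

**2.1 Earlier Reductions.** The closest exact result is theorem 20 of Eaton and Ghahramani (2013), described above. Their theorem 5 bounds the degrees of a pairwise model, but uses hard equality constraints, which are infinite couplings.

Later universality results mostly allow an error. Bulatov, Dyer, Goldberg, Jerrum, and McQuillan (2013) study expressibility with limits. De las Cuevas and Cubitt (2016) show that the two-dimensional Ising model with fields simulates all classical spin models, with a Gibbs error that vanishes as couplings tend to infinity. This theory is developed by Reinhart, Engel, and De les Coves (2024) and Reinhart and De les Coves (2026). Smirnov (2026) passes from approximate to exact representation for a different architecture, sigmoid belief networks.

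With bounded couplings, the standard tool is a *phase gadget*, whose terminals are approximately independent given a collective phase (Sly, 2010). Goldberg, Jerrum, and McQuillan (2015) construct planar ones. Hayakawa (2026) uses phase gadgets to simulate postselected circuits approximately, at fixed temperature and bounded degree. Our lemma 5 supplies an approximate gadget of this known kind. Theorem 8 makes it exact.

**2.2 Related Techniques.** Replacing a wire by a redundant bundle goes back to von Neumann (1956), and repair on a hierarchy of scales to Gács (1986). We borrow the use of logarithmic block length on long lines from Niesen, Fragouli, and Tuninetti (2007), and concatenation with rates tending to one from Yamasaki and Koashi (2024). Lemma 7 is a positive-weight version of the matchgate crossover (Cai & Gorenstein, 2014). The lower bound follows the separator method of circuit layout theory (Thompson, 1979).

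**2.3 Definitions.** A discrete factor graph (DFG) defines a distribution $P(x)\propto\prod_\alpha\psi_\alpha(x_\alpha)$. It is *positive* if all its entries are positive. A binary pairwise factor graph (BPFG) has two-valued variables and factors on at most two variables.

A *network* is an Ising model on a multigraph, with spins $s_v=\pm1$, weight
$$\exp\Big(\sum_{e=uv}J_es_us_v+\sum_vh_vs_v\Big),$$
and an ordered list of *terminals*. The other spins are *auxiliary*. It *realizes* a function of the terminals if summing out the auxiliary spins gives a positive multiple of that function. It is *plane* if it is drawn in a disk without crossings, with the terminals in order on the boundary.

The *load* of a spin is
$$\ell(v)=1+|h_v|+\sum_{e\ni v}(1+|J_e|),$$
and the *total load* is $\sum_v\ell(v)$. Bounded load thus means bounded degree, couplings, and field.

The *transmission* of an edge is $t=\tanh J$, so its factor is proportional to $1+ts_us_v$. Transmissions multiply along paths, and couplings add over parallel edges.

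We use two facts about plane networks without fields.

- Their partition functions and terminal pair correlations are computable in polynomial time (Fisher, 1966).
- Their even terminal moments are Pfaffians of the pair correlations (Groeneveld, Boel, & Kasteleyn, 1978; Aizenman, Duminil-Copin, Tassion, & Warzel, 2019, theorem 1.1). This identity is rational in the transmissions, so it holds for couplings of either sign. Odd moments vanish. Hence *the pair correlations determine the terminal distribution*.

Implied constants are absolute unless stated otherwise.

## 3 Theory

### 3.1 Definition of Reduction

**Definition 1.** *A model $P$ simply reduces to a model $Q$ if every variable-value pair $x_i$ is assigned a partial assignment $F(x_i)$ of $Q$ such that:*

1. *Distinct values of one variable receive events that are disjoint up to null sets.*
2. *$P(x_r)=Q(F(x_r))$ for every partial assignment $x_r$, where $F(x_r)=\bigcap_{i\in r}F(x_i)$.*

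*For a reduction between classes, $Q$ and $F$ must be computable in polynomial time.*

This is the notion of Eaton and Ghahramani, with their intersection rule and with disjointness made explicit. Disjointness holds in their constructions, and says that a sample of $Q$ decodes to a sample of $P$. Our impossibility results use it. Parameters are real numbers, and computing one means producing any requested number of its bits in polynomial time.

**Definition 2.** *A light planarization of a network $H$ is a plane network with the same terminals that realizes the same function, in which every auxiliary spin has load $O(1)$ and every terminal has $O(1)$ times its load in $H$.*

### 3.2 Local Gadgets

We begin with quantitative forms of two constructions of Eaton and Ghahramani. They credit the ternary gadget in the first to Leisink.

**Lemma 3.** *The factor $\exp(\kappa s_1\cdots s_r)$ can be realized with total load $O(r(|\kappa|+\log 2r))$. Any function $f$ of $r$ spins with $|\log f|\le K$ can be realized with total load $O(2^rr(K+\log 2r))$.*

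**Proof.** The cases $r\le2$ are immediate. For $r=3$, an auxiliary spin with field $h$ and unit couplings contributes $2\cosh(h+s_1+s_2+s_3)$. The coefficient of $s_1s_2s_3$ in its logarithm vanishes at $h=0$ and has derivative $(\tanh3-3\tanh1)/4\ne0$ there. Bounded couplings and fields cancel the terms of lower degree. This realizes all sufficiently small $\kappa$, and $O(1+|\kappa|)$ copies realize any $\kappa$.

For $r>3$, put $t=|\tanh\kappa|^{1/(r-2)}$. Chain $r-2$ ternary factors of the form $1\pm t\,ss's''$, with consecutive factors sharing an auxiliary spin. Summation leaves $1\pm t^{r-2}s_1\cdots s_r$. Since $1-t\ge e^{-2|\kappa|}/r$, each ternary factor has strength at most $|\kappa|+\frac12\log2r$.

For the last statement, expand $\log f$ in monomials. Each coefficient has absolute value at most $K$. ∎

**Lemma 4.** *Suppose that every crossed edge in a drawing of a network has coupling $O(1)$ and $O(1)$ crossings. The crossings can be removed, without changing the function realized, by adding $O(1)$ spins of load $O(1)$ per crossing. Existing loads grow by at most a constant factor.*

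**Proof.** For each fixed $0<\tau<1$, there is a plane network with terminals $x,y,x',y'$ realizing $(1+\tau xx')(1+\tau yy')$ (Eaton & Ghahramani, 2013, equation 3.35).

Subdivide an edge with transmission $t$ and $r$ crossings into $2r+1$ pieces, with one crossing on each even-numbered piece. Give the last piece transmission $t/\tau^{2r}$ and all others transmission $\tau$. A single constant $\tau<1$ ensures $|t|/\tau^{2r}\le\tau$ for all crossed edges. Now substitute the gadget at each crossing. ∎

### 3.3 Ferromagnetic Grids

Let $\Lambda(L,H)$ be the grid $\{0,\dots,L\}\times\{0,\dots,H\}$, where $L\ge H\ge1$. It has no fields, and every coupling equals the constant $\beta$ defined by $8e^{-2\beta}=10^{-3}$.

A spin joined to $D$ leaves by edges of transmission $\tau$ realizes the *star*
$$\operatorname{St}_{D,\tau}(x)=\frac12\sum_{\sigma=\pm1}\prod_{i=1}^D(1+\tau\sigma x_i).$$
This is a probability density with respect to uniform measure.

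**Lemma 5.**

*(a) If $H\ge\log_2L$, any two spins of $\Lambda(L,H)$ have correlation at least $1/2$.*

*(b) For $0<\delta<1$, there is a plane network without fields, with $(D+\log(1/\delta))^{O(1)}$ spins of load $O(1)$, whose terminal density is everywhere within a factor $1\pm\delta$ of $\operatorname{St}_{D,1/4}$.*

**Proof.** We use the random-cluster representation (Grimmett, 2006). Edges are opened at random, and each open cluster receives an independent uniform sign. The edge measure has the domain Markov property and is stochastically increasing in its boundary wiring. Given all other edges, an edge is closed with probability at most $2e^{-2\beta}$.

Distinct clusters are separated by a minimal cut of closed edges. Such a cut is a dual cycle or a dual path between boundary points. If it has $l\le H$ edges, it cannot join opposite sides, so one of the two parts has diameter at most $l$ in the maximum norm. Counting dual walks gives two bounds:

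- A given vertex lies in such a small part with probability at most $\sum_{l\ge1}(2l+2)^210^{-3l}<1/8$.
- A closed dual path or cycle with at least $R$ edges exists with probability at most $4|\Lambda|10^{-3R}$.

For $R=H\ge\log_2L$, the second bound is at most $1/4$. Correlation equals connection probability, so (a) follows.

For (b), assume $D\ge2$. Take $H=3R$ and $L=5R(D+1)$, with $R\ge D$ large. Put $p_i=(5Ri,0)$ for $1\le i\le D$. The boxes $B_i=p_i+[-2R,2R]\times[0,2R]$ are disjoint. Let $A_i$ be the event that the cluster of $p_i$ reaches distance $R$. Let $\mu$ be its probability in $B_i$ with the left, top, and right sides wired.

Condition on the edges outside $B_i$. By monotonicity, $A_i$ has probability at most $\mu$. Except with probability $O(R^210^{-3R})$, an open arc in $B_i$ with both ends on the bottom side surrounds all points within distance $R$ of $p_i$. Given the outermost such arc, the measure inside dominates the restriction of the wired measure on $B_i$. The conditional probability of $A_i$ is therefore $\mu-O(R^210^{-3R})$. It follows that the indicators of the $A_i$ are within total variation distance $\eta=O(DR^210^{-3R})$ of independent Bernoulli($\mu$) variables.

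If $A_i$ fails, the cluster of $p_i$ contains no other $p_j$. If $A_i$ and $A_j$ hold and the clusters differ, the cut between them has at least $R$ edges. Such a cut exists with probability $O(\eta)$. Hence the spins at the $p_i$ are within distance $O(\eta)$ of the law with density $\operatorname{St}_{D,\mu}$.

Let $\hat\mu^2$ be the correlation of $p_1$ and $p_2$. Then $\hat\mu^2\ge1/2$ and $\hat\mu=\mu+O(\eta)$. Attach a terminal to each $p_i$ with transmission $1/(4\hat\mu)$. The terminal law is within $O(D\eta)$ of the desired one, all of whose probabilities are at least $(3/8)^D$. Thus $R=O(D+\log(1/\delta))$ suffices. ∎

Part (a) already gives an exact reduction with a logarithmic loss.

**Proposition 6.** *A network of total load $m\ge2$ whose auxiliary spins have load $O(1)$ has a light planarization with $O(m^2\log^2m)$ spins.*

**Proof.** Split the edges into $O(m)$ parallel edges with $|t|\le1/4$. Put all spins on a circle and draw the edges inside it, any two crossing at most once.

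Replace each edge $uv$ by a grid with $H=\Theta(\log m)$ and $L=O(mH)$ satisfying lemma 5a. By spin-flip symmetry, the grid realizes a single edge between its bottom corners, with some transmission $g\ge1/2$. Join these corners to $u$ and $v$ with transmissions $3/4$ and $4t/(3g)$. This reproduces the original edge exactly.

Where two grids cross, superimpose a square portion of each, displaced by $(\frac12,\frac12)$. Use separate portions for separate crossings. Each grid edge is then crossed at most once, and lemma 4 applies. ∎

### 3.4 Exact Stars

To make lemma 5b exact we must match exponentially many probabilities. The Pfaffian identity reduces this to matching $\binom D2$ correlations, provided that the network stays plane and has no fields. The following crossing respects both conditions, at the price of a sign.

**Lemma 7.** *Let $\alpha,\gamma>0$ and $\Delta=1-\alpha-\gamma-\alpha\gamma>0$. A plane network with terminals $x,y,x',y'$, one auxiliary spin, no fields, and couplings $O(\log(2/\Delta))$ realizes*
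$$1+\alpha xx'+\gamma yy'-\alpha\gamma\,xx'yy'.\tag{3.1}$$

**Proof.** Index the values $f_{\pm\pm}$ of equation 3.1 by the signs of $xx'$ and $yy'$. Then $f_{--}=\Delta$, the other values lie in $[\Delta,4]$, and
$$f_{++}^2+f_{--}^2=2(1+\alpha^2)(1+\gamma^2)=f_{+-}^2+f_{-+}^2.$$
Define $a,b\ge0$ and $c$ by
$$\cosh2a=\frac{f_{+-}}\Delta,\qquad\cosh2b=\frac{f_{-+}}\Delta,\qquad e^{8c}=\frac{\cosh(2a+2b)}{\cosh(2a-2b)}.$$
A wheel with spoke couplings $a,b,a,b$ and rim couplings $-c$ realizes
$$\cosh\big(a(x+x')+b(y+y')\big)\,e^{-c(x+x')(y+y')}.$$
If $x\ne x'$ or $y\ne y'$, this equals $f/\Delta$ by definition. Otherwise it equals $(\cosh^22a+\cosh^22b-1)^{1/2}=f_{++}/\Delta$. ∎

**Theorem 8.** *For every $D$, the star $\operatorname{St}_{D,1/6}$ is realized exactly by a plane network with $D^{O(1)}$ spins, all of load $O(1)$.*

**Proof.** Assume $D\ge3$ and put $m=\binom D2$.

*A tunable network.* Place spins $v_1,\dots,v_D$ in convex position and a spin $\sigma$ inside, all in general position. Draw the straight *legs* $\sigma v_i$ and *chords* $v_iv_j$. Each segment has at most $D^2$ crossings. Attach a terminal $x_i$ to $v_i$ from outside, with transmission $1/4$.

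Subdivide each segment into one piece per crossing and one uncrossed piece. Crossed pieces have transmission $\alpha=1-1/(4D^2)$ on legs and $\gamma=1/(16D^2)$ on chords. Choose the uncrossed pieces so that the product along each leg is $2/3$ and the product along chord $e$ is a parameter $\theta_e\in[-\rho,\rho]$, where
$$\rho=\min\Big\{\frac{\gamma^{D^2}}{32},\ \frac1{6m^3(100m)^m}\Big\}.$$
The uncrossed pieces then have $|t|\le8/9$ on legs and $|t|\le1/32$ on chords. Replace each pair of crossing pieces by the gadget of lemma 7 for their two transmissions. Here $\Delta\ge1/(8D^2)$, so all couplings are $O(\log D)$.

Normalize the factors as $1+tss'$ and as in equation 3.1. Let $Z_A$ be the uniform average, over all spins, of their product times $\prod_{i\in A}x_i$. On expanding, only terms that use each segment entirely or not at all survive. Once a set $\Gamma$ of chords is chosen, parity determines which legs are used. For even $|A|$,
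$$Z_A(\theta)=4^{-|A|}\sum_\Gamma\pm(2/3)^{|A\triangle\partial\Gamma|}\prod_{e\in\Gamma}\theta_e,\tag{3.2}$$
where $\partial\Gamma$ is the set of odd-degree vertices of $\Gamma$. The sign for $\Gamma=\emptyset$ is positive, because legs do not cross one another.

*Its linearization.* Put $\Phi_{ij}=16Z_{\{i,j\}}-\frac49Z_\emptyset$. This vanishes exactly when $x_i$ and $x_j$ have correlation $1/36$. By equation 3.2, $\Phi(0)=0$, and every coefficient of $\Phi$ has absolute value at most 2. Writing $M\theta$ for the linear part, we get
$$\|\Phi(\theta)-M\theta\|_\infty\le2(m\rho)^2,\qquad Z_\emptyset\le3.$$
The diagonal entries of $81M$ have the form $\pm81\pm16$. The other entries have the form $\pm36\pm16$ or $\pm16\pm16$. So $81M$ is the identity modulo 2, and its determinant is a nonzero integer. Cramer's rule gives $\|M^{-1}\|_\infty\le(100m)^m$.

*Bounding the loads.* Split each edge between auxiliary spins into $O(\log D)$ parallel edges with $|t|\le1/32$. The tunable edges need no splitting. Write each resulting edge as a path with transmissions $1/4,\,16t,\,1/4$. Every former auxiliary spin is now the center of a star of transmission $1/4$.

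Replace these stars using lemma 5b, accurately enough that the combined relative error is at most $\delta=(m\rho)^2/51$. The new network is plane, has no fields, and has loads $O(1)$. Its size is polynomial, because $\log(1/\delta)=O(D^2\log D)$. Mark its quantities by tildes. Since all factors are positive, $|\tilde Z_A-Z_A|\le\delta Z_\emptyset$, and so
$$\|\tilde\Phi(\theta)-M\theta\|_\infty\le3(m\rho)^2.$$

*Exact tuning.* The map $\Psi(\theta)=\theta-M^{-1}\tilde\Phi(\theta)$ therefore satisfies $\|\Psi\|_\infty\le\rho/(2m)$ on $[-\rho,\rho]^m$. Each $\theta_e$ occurs in a single factor, so $\Psi$ is affine in each coordinate separately. Its partial derivatives are consequently at most $1/(2m)$ in absolute value. Thus $\Psi$ maps the cube into itself and contracts distances by $1/2$.

At its fixed point, $\tilde\Phi=0$, so all pair correlations equal those of $\operatorname{St}_{D,1/6}$. Both networks are plane and have no fields. Their terminal distributions are therefore equal. ∎

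**Corollary 9.** *There is an absolute integer $a\ge1$ such that every network of total load $m$ has a light planarization with $O(m^a)$ spins.*

**Proof.** Split the edges until $|t|\le1/72$, and write each as a path with transmissions $1/6,\,36t,\,1/6$. Split each field at an auxiliary spin into parts $h$ with $|\tanh h|\le1/12$. Realize each part by a pendant spin with transmission $1/6$ and field $\operatorname{atanh}(6\tanh h)$. Every original auxiliary spin is now the center of a star with $O(m)$ leaves. Apply theorem 8 to these stars, and then proposition 6. ∎

### 3.5 Cables

The loss in proposition 6 comes from spending width $\log m$ on one edge. We now carry logarithmically many edges in that width.

In this section spins are written as bits, and $|z|$ is Hamming weight. A network with input and output terminals realizes a matrix. Joining networks end to end multiplies their matrices, and placing them side by side gives the tensor product.

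Let $W(z,z')=\epsilon^{|z+z'|}$, at whatever width is needed. This matrix is realized by disjoint edges. The constant $\epsilon\le2^{-10}$ is fixed below. Implied constants may depend on it, but the exponent $a$ does not.

A *cable* of width $w$ is a linear code $C\subseteq\mathbb F_2^w$ together with a network whose matrix satisfies $B(z+c,z'+c)=B(z,z')$ for all $c\in C$. With $G=WBW$, its error at weight $K\ge1$ is
$$\operatorname{err}_K=\sum_{c\in C\setminus\{0\}}K^{|c|}\,\frac{G(0,c)}{G(0,0)}.$$

**Lemma 10.** *Let $(C,B)$ be a cable of width $w/2$ with $\operatorname{err}_K\le1$. Let $C'\subseteq C\times C$ be a linear code of minimum distance at least $d$. Let $1\le K'\le K$, and let $T$ be a positive integer with $\log T=O(w)$. There is a plane network $S$, called a station, with $O(w^{3a})$ spins of load $O(1)$, such that*
$$B'=(B\otimes B)\big[S(B\otimes B)\big]^{T-1}$$
*is a cable for $C'$ with*
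$$\operatorname{err}_{K'}\le e\Big[\big(1+3(K'/K)^d\big)^T-1\Big].\tag{3.3}$$

**Proof.** Define $C'$ by at most $w$ parity checks, and put $\lambda=\epsilon^{3w}/T$. Let $\Pi_\lambda$ be the diagonal matrix whose entry at $z$ is $\lambda$ raised to the number of checks that $z$ violates. Let $\Pi$ be the diagonal indicator of $C'$.

Set $S=W\Pi_\lambda W$. Lemma 3 realizes $S$ with total load $O(w^3)$ and terminal loads $O(1)$. Corollary 9 then gives the station. The matrix $S$ is invariant under translations by $C'$, so $B'$ is too.

Entrywise, $W\Pi W\ge\epsilon^{2w}$ and $0\le S-W\Pi W\le2^w\lambda$. Hence
$$W\Pi W\le S\le(1+1/T)\,W\Pi W.$$
It follows that $\bar G\le WB'W\le e\bar G$, where $\bar G=(G\otimes G)[\Pi(G\otimes G)]^{T-1}$.

For $c\in C'$, put $\nu(c)=(G\otimes G)(0,c)/G(0,0)^2$. Then $\nu(0)=1$, and
$$\sum_{c\in C'\setminus\{0\}}K'^{|c|}\nu(c)\le(K'/K)^d\big[(1+\operatorname{err}_K)^2-1\big]\le3(K'/K)^d.$$
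By translation invariance, $\bar G(0,c)/G(0,0)^{2T}$ is the $T$-fold convolution of $\nu$ on $C'$. Its value at zero is at least 1. The weighted sum $\sum_cK'^{|c|}\nu(c)$ is submultiplicative under convolution, which gives equation 3.3. ∎

**Proposition 11.** *For every sufficiently large $N$ there is $k=\Theta(\log N)$ with the following property. Let $M$ be an integer with $\sqrt N\le M\le N$. Draw at most $M$ simple arcs with distinct ends, any two crossing at most once and no three meeting. Put $k$ terminals at each end of each arc. Then a network without crossings, lying in a neighborhood of the arcs, realizes exactly $k$ independent edges of transmission $1/27$ along each arc. It has $O(M^2k^2+MN)$ spins, all of load $O(1)$.*

**Proof.** Put $T=2^{3a+1}$ and $K=2^{128a+64}$. Fix $\epsilon\le2^{-10}$ so that $(1+3\epsilon K^2)^{2^{16}}\le2$. Let $k$ be the largest power of two with $2^{4ak}\le N$, and write $w=2k=2^J$. Then $N<2^{4aw}$.

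*The codes.* We build cables $(C_j,B_j)$ of width $2^j$ for $16\le j\le J$. For $j<J$, their error at weight $K_j=K^{1+1/j}$ will be at most 1.

At level 16, take the full code and $B_{16}=W$. Call its edges *base edges*. Here $G=W^3$, so the error is at most $(1+3\epsilon K^2)^{2^{16}}-1\le1$.

Any set of fewer than $2^r$ nonzero vectors can be excluded by $r$ parity checks, since some check excludes at least half of those remaining. For $16<j<J$, at most $j^3$ checks therefore give a subcode $C_j\subseteq C_{j-1}\times C_{j-1}$ of distance at least $j(j-1)$. Apply lemma 10 with $T_j=T$. Since $(K_j/K_{j-1})^{j(j-1)}=1/K$, the new error is at most $e[(1+3/K)^T-1]\le1$.

Define $c_{16}=2$ and $c_j=T_jc_{j-1}/2$, where at the last level we take $T_J=\lceil2M/c_{J-1}\rceil\le N$. For large $N$ we have $c_{J-1}\le M$, so $M\le c_J\le2M$.

Fewer than $2^{w/4}$ vectors have weight below $w/32$, so $w/4$ further checks give a code $C_J$ of distance at least $w/32$. The earlier levels lose rate at most $\sum_{j>16}j^3/2^j<1/4$. We may thus take $\dim C_J=k$. Since $T_JK^{-w/32}\le2^{-2w}$, lemma 10 with $K'=1$ gives
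$$\operatorname{err}_1\le6e\,2^{-2w}\le2^{-k-3}.\tag{3.4}$$

*The size.* If the level-$j$ cable has $n_j$ spins, then $n_j\le2T_jn_{j-1}+O(T_j2^{3aj})$. Since $c_{j-1}=\Theta(2^{3aj})$ for $16<j\le J$,
$$\frac{n_j}{c_j4^j}\le\frac{n_{j-1}}{c_{j-1}4^{j-1}}+O(4^{-j}).$$
Hence $n_J=O(Mk^2)$.

*The drawing.* We claim that arcs with at most $c_j$ crossings each can be replaced by level-$j$ cables so that only base edges are crossed, each at most $2^{17}$ times. This is immediate for $j=16$.

For larger $j$, cut each arc into $T_j$ pieces with at most $c_{j-1}/2$ crossings each. Put the stations in small disks at the cut points, and replace each piece by two parallel arcs. Each new arc has at most $c_{j-1}$ crossings, so induction proves the claim. Lemma 4 now removes all crossings at a constant-factor cost in size and load.

*Cancelling the error.* Fix a linear bijection $\varphi:\mathbb F_2^k\to C_J$. Let $V(z,u)$ equal 1 if $z=\varphi(u)$ and $\epsilon^{3w}$ otherwise. Every entry of $G=WB_JW$ is at most $\epsilon^{-2w}G(0,0)$. By equation 3.4,
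$$V^{\mathsf T}GV=G(0,0)(I+E),$$
where $E\ge0$ has column sums at most $2^{-k-3}+2^k4^w\epsilon^w\le2^{-k-2}$.

Put $U(u,u')=2^{-|u+u'|}$ on $\mathbb F_2^k$, and let $\Theta=U(I+E)^{-1}$. The Neumann series gives $|\Theta-U|\le2^{-k-1}$ entrywise. The entries of $\Theta$ therefore lie in $[2^{-k-1},2]$, so $\Theta$ is a positive factor. Moreover,
$$(U\Theta V^{\mathsf T}W)\,B_J\,(WVU)=G(0,0)\,U^3.$$
The matrix $U$ describes $k$ independent edges of transmission $1/3$, so $U^3$ is the required function.

By lemma 3, each of the two bracketed matrices is realized with total load $O(2^{4k})$. Each terminal meets just one edge, belonging to $U$ or $W$. Corollary 9 therefore gives plane realizations with $O(2^{4ak})=O(N)$ spins of load $O(1)$. Place these at the ends of each arc. ∎

### 3.6 Planar Graphs of Bounded Load

**Theorem 12.** *Every Ising model of total load $N$, with all its spins as terminals, has a light planarization with $O(N^2)$ spins.*

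**Proof.** Proposition 6 handles bounded $N$, so let $N$ be large. Split the edges into $O(N)$ edges with $|t|\le1/432$. Put the original spins on a horizontal line, keeping their fields. On a line just above, give each spin one adjacent *stub* spin per incident edge. This creates no crossings.

Divide the stubs into $g=O(N^{1/4})$ consecutive groups of at most $b=\lceil N^{3/4}\rceil$. For each pair of distinct groups, pack the edges between them into bundles of $k$, with $k$ as in proposition 11. Fill the last bundle with dummy edges, whose ends meet nothing else and contribute only a constant. There are $O(N/k+g^2)=O(N/k)$ bundles.

Above each group draw a box, with its stubs on the bottom and its bundle ends on the top. Inside the box, join each stub to its place in a bundle, or to its partner if that lies in the same group. Draw the bundles as arcs above the boxes, any two crossing at most once.

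An edge between groups has become a path of five edges. Give these transmissions $\frac12,\frac12,\frac1{27},\frac12,216t$, the middle edge being in the bundle. An edge within a group has become a path of three edges, which receive $\frac12,\frac12,4t$. In both cases the product is $t$.

Each box has total load $O(b+gk)=O(b)$. Proposition 6 makes all boxes plane using $O(gb^2\log^2b)=O(N^{7/4}\log^2N)$ spins. Proposition 11, with $M=\Theta(N/k)$, realizes the bundles using $O(N^2)$ spins. Every new spin has load $O(1)$, and each original load has grown by at most a constant factor. ∎

For a positive DFG in which every variable belongs to a factor, define
$$w_\alpha=1+\log\frac{\max\psi_\alpha}{\min\psi_\alpha},\qquad w_i=\sum_{\alpha\ni i}w_\alpha,\qquad N=\sum_\alpha w_\alpha.$$
When factor sizes and log-potentials are bounded, $N$ is proportional to the size of the model.

**Theorem 13** *(main theorem). Fix $q$. Every positive DFG whose factors have at most $q$ entries simply reduces to a planar Ising model with $O(N^2)$ spins. The spins encoding variable $i$ have load $O(w_i)$, and all other spins have load $O(1)$. The constants depend only on $q$, and the reduction takes time polynomial in $N$ and the number of bits requested.*

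*In particular, if the input has $n$ variables, bounded degrees, and bounded log-potentials, the output has $O(n^2)$ spins and its degrees, couplings, and fields are bounded independently of $n$.*

**Proof.** Encode each variable by $O(1)$ bits using a complete balanced prefix code, as in theorem 7 of Eaton and Ghahramani. Each value corresponds to the partial assignment given by its codeword. Compose the factors with the decoding map, and add one bounded positive factor per variable to divide out the multiplicity of unused bits.

Write each $\psi_\alpha$ as a product of $\lceil w_\alpha\rceil$ equal factors. After scaling, each has bounded logarithm, so lemma 3 realizes it with total load $O(1)$. The resulting Ising model has total load $O(N)$ and satisfies the stated individual load bounds. Apply theorem 12.

For the running time, every parameter is obtained from explicit formulas and four kinds of computation:

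1. Inverting the fixed function in lemma 3 near a point of nonzero derivative.
2. Evaluating partition functions and terminal correlations of plane networks without fields.
3. Iterating the contraction in theorem 8, which gains a bit per step.
4. Choosing parity checks and doing linear algebra on at most $2^w\le N$ states.

All divisors and norms of inverse matrices are bounded between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$ in magnitude, so polynomial working precision suffices. ∎

Some dependence on $w_i$ is unavoidable, since the conditional odds of a spin of load $\ell$ never exceed $e^{2\ell}$.

### 3.7 Optimality

The support of a BPFG is the solution set of a 2-CNF formula, so it is closed under coordinatewise majority. Eaton and Ghahramani used this to prove nonuniversality. It also restricts how a bit can be encoded.

**Lemma 14.** *If a binary model simply reduces to a BPFG $Q$, each of its nonconstant variables is almost surely equal to a single literal of $Q$.*

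**Proof.** The two values of the variable correspond to subcubes $A_0,A_1$ that partition the support of $Q$. All points below lie in that support. Fix $z\in A_1$.

Suppose that each literal defining $A_1$ holds at some point of $A_0$. If $y,y'\in A_0$ satisfy two sets of these literals, the majority of $y,y',z$ lies in $A_0$ and satisfies both sets. Repeating this produces a point of $A_0\cap A_1$, a contradiction. So some literal defining $A_1$ fails throughout $A_0$. ∎

**Theorem 15.** *There is $c>0$ such that, for infinitely many $n$, some Ising model $P$ with unit couplings and no fields on an $n$-vertex cubic graph has the following property. If a model within total variation distance $c$ of $P$ simply reduces to a planar BPFG, that BPFG has at least $cn^2$ variables.*

**Proof.** Take a family of cubic expanders (Hoory, Linial, & Wigderson, 2006). Every partition $A,B$ with both parts of size at most $2n/3$ cuts $\Omega(n)$ edges. Greedy selection gives an induced matching of $\Omega(n)$ cut edges. Let $A'\subseteq A$ and $B'\subseteq B$ be its endpoints.

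Given all other spins, the matched pairs are independent. Each has coupling 1 and fields of magnitude at most 2, so its mutual information is at least a positive constant. The chain rule gives
$$I(X_A;X_B)\ge I(X_{A'};X_{B'}\mid X_{A\setminus A'},X_{B\setminus B'})=\Omega(n).$$
A change of $c$ in total variation changes each entropy by at most $cn+1$ bits. For small $c$, the bound $I(X_A;X_B)=\Omega(n)$ thus holds for the approximating model too.

Suppose that model reduces to a planar BPFG with $m$ variables. By lemma 14, each $X_i$ is a function of one of them. Weight each vertex by the number of $X_i$ read from it. The planar separator theorem (Lipton & Tarjan, 1979) gives a set $S$ of at most $2\sqrt{2m}$ vertices separating two sides, each of weight at most $2n/3$.

Distribute the $X_i$ read from $S$ between the sides to obtain a partition $A,B$ as above. Given the variables in $S$, the vectors $X_A$ and $X_B$ are independent. Hence $I(X_A;X_B)\le|S|$ bits, and $m=\Omega(n^2)$. ∎

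### 3.8 Models with Zeros

Let $\Gamma$ be a finite set of nonempty Boolean relations. Write $\mathrm{FG}(\Gamma)$ for the normalizable binary factor graphs in which each factor either is positive or has its support in $\Gamma$. Part (a) below is a short supplement to the argument of Eaton and Ghahramani. Part (b) shows that planarity brings a further obstruction.

**Theorem 16.**

*(a) $\mathrm{FG}(\Gamma)$ simply reduces to BPFGs if and only if every relation in $\Gamma$ is closed under majority.*

*(b) $\mathrm{FG}(\Gamma)$ simply reduces to planar BPFGs if and only if every relation in $\Gamma$ is a conjunction of constraints of the forms $x=0$, $x=1$, $x=y$, and $x\ne y$.*

*In each negative case, some model has no reduction of any size.*

**Proof.** (a) Necessity follows from lemma 14, applied to the uniform distribution on a relation. Conversely, a relation closed under majority is the conjunction of its projections onto at most two coordinates (Schaefer, 1978). Replace the zeros in the factors by ones, realize the resulting positive factors by lemma 3, and add these projections as pairwise constraints.

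(b) For sufficiency, eliminate the constraints by substitution. Every variable becomes a constant or a literal of a remaining variable, and the remaining model is positive. Apply planar positive universality, using an isolated pinned variable for the constants.

For necessity, by (a) we may assume that the offending relation $R$ is closed under majority. Some projection of $R$ onto two coordinates then has exactly three elements, since projections of size 1, 2, or 4 have the permitted forms.

Let $H$ be $K_5$ with each edge replaced by a path of four edges. This graph is bipartite and has no 4-cycle. Put a copy of $R$ on each edge, with the two chosen coordinates at its left and right ends and fresh variables elsewhere. After renaming values on each side, the possible assignments to $H$ are exactly those with $x_u\le x_v$ for every edge from a left vertex $u$ to a right vertex $v$.

Suppose this model reduces to a planar BPFG $Q$. By lemma 14, identify each $x_u$ with a literal of $Q$. Form the implication digraph of the 2-CNF formula describing the support of $Q$.

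For each edge $uv$, this digraph has a path from $x_u$ to $x_v$. To see this, consider the literals reachable from $x_u$ or $\neg x_v$. If they contained no complementary pair, setting them all true in any solution would give a solution violating $x_u\le x_v$. A complementary pair cannot come from one source, since each source is true in some solution. So $x_u$ reaches some $p$ and $\neg x_v$ reaches $\neg p$. Contraposition gives the path.

These paths project to walks in the graph of $Q$. Suppose the walks for disjoint edges $uv$ and $u'v'$ share a variable.

- If they use the same literal, then $x_u\le x_{v'}$ and $x_{u'}\le x_v$ always hold. Both $uv'$ and $u'v$ must then be edges, giving a 4-cycle.
- If they use opposite literals, then $x_u=x_{u'}=1$ is impossible. But the all-ones assignment is allowed.

Disjoint edges therefore have disjoint walks.

For each vertex $i$ of $K_5$, let $Y_i$ be the union of the walks of its four incident edges in $H$. For each edge $ij$ of $K_5$, let $Y_{ij}$ be the union of the walks of its two middle edges. All these sets are connected. The $Y_i$ are pairwise disjoint, as are the $Y_{ij}$. Each $Y_{ij}$ meets $Y_i$ and $Y_j$ and no other $Y_l$. This gives a $K_5$ minor of $Q$, a contradiction. ∎

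Taking $R$ to be implication gives a BPFG on 35 variables that reduces to no planar BPFG.

Outside simple reductions, Eaton and Ghahramani handle zeros by interpolating among a quadratic number of planar models. One model suffices if subtraction is allowed. The device is the usual reweighting by a sign; compare the two-call counting reductions of Bannach, Demaine, Gomez, and Hecher (2025).

**Corollary 17.** *For any DFG $P$ with $m$ factors of bounded size, there is a planar Ising model $Q$ with $O(m^2)$ spins, a map $F$ of partial assignments, and a spin $s$ such that*
$$P(x_r)=\mathbb E_Q[s\,\mathbf 1_{F(x_r)}]\big/\mathbb E_Q[s].$$
*If $P$ has bounded degree, then $Q$ has bounded load.*

**Proof.** Scale the factors into $[0,1]$. Add spins $s_1,\dots,s_m$, put $s_0=1$, and consider the positive model $\prod_{\alpha=1}^m(2+s_{\alpha-1}s_\alpha\psi_\alpha(x_\alpha))$. Multiplying by $s_m$ and summing over the new spins gives $2^m\prod_\alpha\psi_\alpha$. Apply theorem 13 and take $s=s_m$. ∎

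The denominator can be exponentially small, so this corollary concerns exact inference.

### 3.9 Summary

The first three rows below concern exact planar reductions of positive models on $n$ variables with bounded factor sizes, degrees, and log-potentials.

| | Eaton and Ghahramani (2013) | This paper |
|---|---|---|
| Number of spins | $O(n^2)$ | $O(n^2)$ |
| Largest load | Unbounded as $n$ grows | $O(1)$ |
| Lower bound on spins | None | $\Omega(n^2)$, even with small constant error |
| Boolean factor supports | Majority closure is necessary | Exact criteria, different in the planar case |

## 4 Conclusion

Planarity can be imposed on a positive model exactly, at the optimal worst-case size, and with only a constant-factor increase in local interaction strength. The constants in our construction are very large, so it settles an asymptotic question and is not offered as a practical algorithm. We do not know whether the output can also be confined to a square lattice of side $O(n)$. It also remains open to extend theorem 16 to larger alphabets, and to characterize the individual models with zeros that have planar reductions.
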